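\documentclass[final,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nil}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{From Output-Prediction Error to State-Based Koopman Liftings:\\
The Optimal Residual Exponent for $C^r$ Control-Affine Systems}
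\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Koopman models learned from input-output data are trained to predict outputs,
whereas their analysis rests on differential identities for a function of the
state. Bartzioka and Khosravi derived these identities for an encoder that is
exact and a model that is observable. This paper proves a quantitative version
that needs neither assumption. Consider a control-affine system with bounded
derivatives up to order $r$, an arbitrary encoder, and an additive linear model.
Suppose that, from one input-output window per state, the model predicts the
responses to short input pulses with error $\eps$, uniformly or in $L^q$ mean
over the states. Then, on an interior subregion and a shorter horizon, the
encodings of these windows lie within $O(\eps)$ of a $C^r$ function of the
state. After a correction of the input matrix, the autonomous, input-map, and
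output residuals of this function sum to $O(\eps^{r/(r+1)})$. Lifted vectors are
measured by their output energy, and the constants do not depend on the encoder,
the model, or the lifted dimension. The exponent $r/(r+1)$ is optimal over this
class of systems, even if the model may be replaced by one of any dimension. We
also obtain optimal exponents for Lie brackets of length at most $r$. When the
error bound is uniform and the trajectories stay in the subregion, we deduce a
prediction bound for arbitrary inputs and show that, for a system with $n$
states, the $(n+1)$st finite-horizon Hankel singular value of the corrected
model is $O(\eps^{r/(r+1)})$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Koopman methods replace a nonlinear control-affine system
\begin{equation}\label{eq:plant}
 \dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
by an additive linear model
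\begin{equation}\label{eq:model}
 \dot z=Az+Bu,\qquad \hat y=Cz,
\end{equation}
to which linear estimation and predictive control can be applied
\citep{korda}. The model is exact if $z=\Psi(x)$ for a lifting $\Psi$ whose
Jacobian $J_\Psi$ satisfies
\begin{equation}\label{eq:exact}
 J_\Psi f=A\Psi,\qquad J_\Psi g=B,\qquad h=C\Psi.
\end{equation}
When the state is not measured, $z$ is instead computed from a window $\eta$ of
past inputs and outputs by an encoder $\Phi$, which is trained on a prediction
loss \citep{beintema,bk}. No function of the state appears in this procedure.
The question is then whether accurate prediction forces the encoder to be close
to a lifting that nearly satisfies~\eqref{eq:exact}.

Bartzioka and Khosravi \citep[Proposition~1]{bk} answer this in the exact case.
If the encoded state obeys~\eqref{eq:model} and reproduces the output along
every trajectory, every state is reached by a window, and $(C,A)$ is observable,
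then $\Phi(\eta)=\Psi(x)$ for a lifting that satisfies~\eqref{eq:exact}.
From~\eqref{eq:exact} they derive identities for Lie brackets and show that the
controllable subspace of the model has dimension at most $n=\dim x$
\citep[Proposition~3 and Corollary~1]{bk}. For approximate models, they bound
the distance between two encodings of the same state in terms of the smallest
eigenvalue of the observability Gramian \citep[Proposition~2]{bk}. That bound
does not control derivatives, so it yields no approximate form
of~\eqref{eq:exact} or of its consequences. The approximate case matters even
for exactly liftable systems: under unrestricted piecewise continuous inputs,
the benchmark of \citep{bk} has no encoder that is exact on all windows
(Proposition~\ref{prop:benchmark} below).

The existence of exact liftings has been studied since the work on linear
immersions of Claude, Fliess, and Isidori \citep{claude}. Shang et
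al.~\citep{shang} characterize exact linear embeddings in discrete time. In
continuous time, Deka \citep{deka} gives Lie-bracket conditions, and Heeg and
Worthmann \citep{heeg} show that an exact lifting containing the state forces
affine dynamics under a controllability condition. Error analyses typically
begin with a prescribed lifting. They estimate the bias caused by a constant
input matrix \citep{iacob,heeg} or the error of a surrogate identified from
data \citep{nueske,strasser}. Our problem runs in the opposite direction: only
the prediction error is known, and a lifting with small residuals has to be
constructed. We are not aware of an earlier estimate of this kind.

The natural candidate is the least-squares fit of the free response, which is
the lifting used in \citep{bk}. Its residuals need not tend to zero with the
prediction error (Remark~\ref{rem:necessary}). We therefore average it over
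short paths that switch between the flows of $f$ and $f\pm g_j$, forward and
backward in time. The tools have a long history. Smoothing along vector fields
and their commutators goes back to H\"ormander \citep{hormander}. Comparison
with a free nilpotent Lie algebra is due to Rothschild and Stein \citep{rs};
see \citep{bbp} for nonsmooth fields. The choice of the switching sequence
adapts an argument from Sussmann's orbit theorem \citep{sussmann}, and our use
of the Borsuk--Ulam theorem follows the theory of nonlinear widths \citep{dhm}.
The additional work here lies in arranging the average so that prediction errors
alone control it, uniformly over all linear models. No rank condition on the
vector fields is needed.

For systems with bounded derivatives up to order $r$, and with lifted vectors
measured by their output energy, this paper makes three contributions.
\begin{enumerate}
\item A stability theorem for encoders (Theorem~\ref{thm:main}). If the
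responses to input pulses are predicted with error $\eps$ from one window per
state, then these windows are encoded within $O(\eps)$ of a $C^r$ lifting. With
a corrected input matrix, the lifting satisfies~\eqref{eq:exact} up to
$O(\eps^{r/(r+1)})$. It maps each Lie bracket of length $\ell\le r$ that
contains an input field to a constant, up to $O(\eps^{(r+1-\ell)/(r+1)})$. The
estimates hold on an interior subregion and a shorter horizon, with constants
independent of the encoder, the model, and its dimension. For observable models,
the limit $\eps\to0$ gives \citep[Proposition~1]{bk}.

\item Two consequences for control, when the error bound is uniform and the
trajectories stay in the subregion. Accuracy on pulses implies accuracy of the
corrected model on arbitrary inputs (Corollary~\ref{cor:inputs}), and all but
$n$ of its Hankel singular values are small (Corollary~\ref{cor:hankel}). The
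latter extends the rank bound of \citep{bk} to approximate window-based
predictors.

\item Matching lower bounds (Theorem~\ref{thm:sharp}). A family of planar
systems shows that the exponents for the total residual and for the brackets
cannot be improved, whatever lifting, matrices, and lifted dimension are used.
\end{enumerate}

Section~\ref{sec:problem} states the assumptions and proves three lemmas.
Section~\ref{sec:properties} contains the stability theorem and its
consequences. Section~\ref{sec:examples} gives the lower bounds and revisits the
benchmark of \citep{bk}, and Section~\ref{sec:conclusions} discusses what
remains open.

\section{Problem formulation and preliminaries}
\label{sec:problem}

\subsection{Problem formulation}

Consider~\eqref{eq:plant} on an open set $\X\subseteq\R^n$, with $y\in\R^p$,
$g=[\,g_1\ \cdots\ g_m\,]$, and piecewise continuous inputs. The input set
$\U\subseteq\R^m$ contains a neighbourhood of zero. After rescaling the input,
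we may assume that it contains the signed unit vectors $\pm\mathbf e_j$. The
model~\eqref{eq:model} has any dimension $N$, and $B=[\,b_1\ \cdots\ b_m\,]$.

As in \citep{bk}, the \emph{window} $\eta(t)$ consists of $y(t)$ and of the
values of $y$ and $u$ at finitely many fixed positive delays. It \emph{reaches}
$x$ if it is produced by a trajectory with $x(t)=x$. An \emph{encoder} is any
map $\Phi$ from windows to $\R^N$; no regularity is required of it. For a window
$\eta$ reaching $x$ and a future input $u$ on $[0,T]$, the prediction error is
\[
 \Err(\eta,x,u):=\norm{y-\hat y}_{L^2(0,T)},
\]
where $y$ is the output of~\eqref{eq:plant} from $x$ and $\hat y$ is the output
of~\eqref{eq:model} from $\Phi(\eta)$. Fix $\tau\in(0,T)$. The model will be
tested only on the pulses
\[
 \mathcal P:=\bigl\{\pm\mathbf e_j\mathbf 1_{[0,t)}:\
 1\le j\le m,\ 0\le t\le\tau\bigr\},
\]
which include the zero input.

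\begin{assumption}[Regularity of the system]\label{as:plant}
The maps $f,g,h$ are of class $C^r$, with $r\ge1$ an integer, on an open set
$\mathcal D\subseteq\X$. The fields $f,g_j$, and the derivatives of $f,g_j,h$ of
orders $1,\dots,r$, are bounded by $M$ on $\mathcal D$. The set
$\Oo\subseteq\mathcal D$ is nonempty, bounded, and open. Trajectories starting
in $\Oo$ with input in $\mathcal P$ exist and remain in $\mathcal D$ on $[0,T]$.
\end{assumption}

Fix $q\in[1,\infty]$. For a function defined on a subset of $\Oo$, let
$\norm{\cdot}_q$ be its $L^q$ norm on that subset with respect to
$dx/\operatorname{vol}(\Oo)$. For $q=\infty$ we use the supremum.

\begin{assumption}[Prediction accuracy]\label{as:error}
Each $x\in\Oo$ is reached by at least one window $\eta_x$ such that
$\Err(\eta_x,x,u)\le\bar e(x)$ for all $u\in\mathcal P$, where $\bar e$ is
measurable and $\norm{\bar e}_q\le\eps$.
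\end{assumption}

Thus $q=2$ corresponds to a root-mean-square error over the states and
$q=\infty$ to a worst-case error. Nothing is assumed about other windows, other
inputs, or the agreement of $\Phi(\eta(t))$ with the model dynamics.

\textbf{Notation.} The Euclidean norm is $|\cdot|$. For $S>0$, the observability
Gramian $W_{\mathrm o,S}=\int_0^Se^{A^\top s}C^\top Ce^{As}\,ds$ defines the
output-energy seminorm
\[
 |z|_S:=(z^\top W_{\mathrm o,S}z)^{1/2}=\norm{Ce^{A\,\cdot}z}_{L^2(0,S)}.
\]
It does not depend on the choice of lifted coordinates, and
\begin{equation}\label{eq:shift}
 |e^{At}z|_S\le|z|_{S+t},\qquad t\ge0.
\end{equation}
If $(C,A)$ is observable, then
$|z|\le|z|_S/\sqrt{\lambda_{\min}(W_{\mathrm o,S})}$, so our estimates imply
Euclidean ones. For an $\R^N$-valued function $F$, we write $\norm{F}_{S,q}$ for
the $\norm{\cdot}_q$ norm of $x\mapsto|F(x)|_S$. For $d>0$, let
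$\Oo_d:=\{x\in\Oo:\operatorname{dist}(x,\R^n\setminus\Oo)>d\}$.

Throughout Sections~\ref{sec:problem} and~\ref{sec:properties}, we fix
$S\in(0,T)$ and $d>0$. Unless stated otherwise, the letter $K$ and the symbol
$O(\cdot)$ refer to constants that depend only on
\begin{equation}\label{eq:data}
 n,\ m,\ p,\ r,\ M,\ T,\ \tau,\ S,\ d
\end{equation}
and may change between occurrences. In particular, they do not depend on
$N,A,B,C,\Phi$, or $\eps$.

We use the bracket $[X,Z]=J_ZX-J_XZ$ and write $\ad_XZ=[X,Z]$. An \emph{input
bracket} is a formal iterated bracket $X$ of $f,g_1,\dots,g_m$ with $\ell\ge1$
entries, of which $\nu\ge1$ are input fields. We call $\ell$ its length.
Replacing $f$ by the field $Az$ and $g_j$ by $b_j$ turns $X$ into a constant
vector $b_X$. Since $[Az,b]=-Ab$ and constant fields commute, $b_X$ is either
zero or of the form $\pm A^{\ell-1}b_j$. In particular,
\[
 b_X=(-A)^{\ell-1}b_j\quad\text{if }X=\ad_f^{\ell-1}g_j,
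 \qquad b_X=0\quad\text{if }\nu\ge2.
\]

\subsection{Least-squares recovery of the lifted state}

Set $X_0=f$, $X_j=f+g_j$ for $1\le j\le m$, and $b_0=0$. Let $\varphi^i_t$ be
the flow of $X_i$. The corresponding model field $\hat X_i(z)=Az+b_i$ has the
flow $\hat\varphi^i_t(z)=e^{At}z+\int_0^te^{A\sigma}b_i\,d\sigma$. For
$x\in\Oo$, define the free response and its least-squares fit by
\begin{equation}\label{eq:ls}
 Y(x,s):=h(\varphi^0_s(x)),\qquad
 \Psi_0(x):=W_{\mathrm o,T}^{\dagger}\int_0^Te^{A^\top s}C^\top Y(x,s)\,ds.
\end{equation}
This is the recovery formula of \citep{bk}, with a pseudoinverse in place of the
inverse.

\begin{lemma}[Properties of the least-squares lifting]\label{lem:ls}
Under Assumptions~\ref{as:plant} and~\ref{as:error}, the following hold.
\begin{enumerate}
\item[(a)] $\Psi_0\in C^r(\Oo;\R^N)$, and $|J_{\Psi_0}(x)\xi|_T\le K|\xi|$ for
all $x\in\Oo$ and $\xi\in\R^n$.
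\item[(b)] For every window $\eta$ reaching $x\in\Oo$,
\[
 |\Phi(\eta)-\Psi_0(x)|_T^2
 +\norm{Y(x,\cdot)-Ce^{A\,\cdot}\Psi_0(x)}_{L^2(0,T)}^2=\Err(\eta,x,0)^2.
\]
\item[(c)] If $0\le t\le\tau$ and both $x$ and $x'=\varphi^i_t(x)$ lie in
$\Oo$, then
\[
 |\Psi_0(x')-\hat\varphi^i_t(\Psi_0(x))|_{T-t}\le2\bar e(x)+\bar e(x').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Ce^{A\,\cdot}\Psi_0(x)$ is the orthogonal projection of
$Y(x,\cdot)$ onto the subspace $\{Ce^{A\,\cdot}z:z\in\R^N\}$ of
$L^2(0,T;\R^p)$. Pythagoras' theorem gives (b). The map $Y$ is $C^r$, and
Gr\"onwall's inequality bounds $D_xY$ by $K$. Since an orthogonal projection
does not increase norms, (a) follows.

For (c), apply the pulse that steers $x$ to $x'$ at time $t$; for $i=0$ this is
the zero input. At time $t+s$, the true output is $Y(x',s)$ and the output
predicted from $\eta_x$ is $Ce^{As}\hat\varphi^i_t(\Phi(\eta_x))$. These differ
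by at most $\bar e(x)$ in $L^2(0,T-t)$. By (b) and~\eqref{eq:shift}, replacing
$\Phi(\eta_x)$ by $\Psi_0(x)$ adds at most $\bar e(x)$. By (b), replacing
$Y(x',s)$ by $Ce^{As}\Psi_0(x')$ adds at most $\bar e(x')$.
\end{proof}

The bound in (c) does not decrease with $t$, so it cannot be differentiated at
$t=0$. The next two lemmas will allow us to move the derivative onto an
averaging kernel.

\subsection{Compositions of flows}
\label{subsec:flows}

Let $\nil$ be the free Lie algebra on generators $V_0,\dots,V_m$, modulo all
brackets of length greater than $r$. It is finite-dimensional. A \emph{word} is
a finite sequence $\omega=((i_1,t_1),\dots,(i_k,t_k))$ with
$i_l\in\{0,\dots,m\}$ and $t_l\in\R$. It acts on $\nil$ by
\[
 \Ad_\omega:=e^{t_1\ad_{V_{i_1}}}\cdots e^{t_k\ad_{V_{i_k}}}.
\]
For fixed indices and $t=(t_1,\dots,t_k)$, let $\Ad_l(t)$ be the product of the
first $l$ factors, and set
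\[
 Z_l(t):=\Ad_l(t)V_{i_l},\qquad
 \theta_l(t):=t_1+\dots+t_l,\qquad\theta_0:=0.
\]
Let $\lambda:\nil\to\R$ be the linear map that equals one on each generator and
vanishes on brackets of length at least two.

\begin{lemma}[A spanning switching sequence]\label{lem:word}
There are indices $i_1,\dots,i_k$ and a nonempty bounded open set
$\Omega\subset\R^k$, depending only on $m$ and $r$, with the following
properties. First, $\theta_l<0$ on $\Omega$ for $1\le l\le k$. Second, for each
$V\in\nil$ there is a smooth map $c=(c_1,\dots,c_k):\Omega\to\R^k$ with
\begin{equation}\label{eq:coeff}
 \sum_{l=1}^kc_l(t)Z_l(t)=V,\qquad\sum_{l=1}^kc_l(t)=\lambda(V).
\end{equation}
\end{lemma}

\begin{proof}
The span of all vectors $\Ad_\omega V_i$ is invariant under every
$e^{t\ad_{V_j}}$, and hence under every $\ad_{V_j}$. It contains the generators,
so it equals $\nil$. Choose a basis consisting of such vectors. For each basis
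vector $\Ad_\omega V_i$, form the block $\omega,(i,0),\omega^{-1}$, where
$\omega^{-1}$ is the reversed word with negated times. Concatenate the blocks.
Each block acts as the identity, so the vectors $Z_l$ at the middle letters of
the blocks form the chosen basis.

Now prepend a letter $(0,-a)$, where $a$ exceeds the sum of the absolute values
of all other times. This makes all $\theta_l$, $l\ge1$, negative, and it applies
the invertible map $e^{-a\ad_{V_0}}$ to the basis. Negativity and spanning
persist for $t$ in a small ball $\Omega$. On $\Omega$, the matrix
$Z=[\,Z_1\ \cdots\ Z_k\,]$ has full row rank in any basis of $\nil$, and
$c=Z^\top(ZZ^\top)^{-1}V$ gives the first identity. The second follows by
applying $\lambda$, because $\lambda(Z_l)=1$.
\end{proof}

Fix these indices and $\Omega$. Set $L:=\sup_{t\in\Omega}\sum_l|t_l|$ and
$S':=(S+T)/2$. Choose $w_0\in(0,1]$, depending only on~\eqref{eq:data}, such
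that
\begin{equation}\label{eq:w0}
 2Lw_0\le\min\{\tau,T-S'\},\qquad w_0\le S'-S,\qquad 2MLw_0<d.
\end{equation}
For $0<w\le w_0$, $x\in\Oo_d$, and $t\in\Omega$, define
\[
 \Gamma_l(x,t):=\varphi^{i_l}_{wt_l}\circ\dots\circ\varphi^{i_1}_{wt_1}(x),
 \qquad\Gamma_0(x,t):=x,\qquad\Gamma:=\Gamma_k.
\]
Since $|X_i|\le2M$, the entire path stays in $\Oo$. Each $\Gamma_l$ is $C^r$ and
injective in $x$, and $D_x\Gamma_l$ and its inverse are bounded by $K$.

For $V\in\nil$, let $\pi_wV$ be the vector field obtained by writing $V$ as a
combination of brackets of length at most $r$ and substituting $wX_i$ for $V_i$.
This linear map is well defined. Indeed, the values of these brackets at a point
depend only on the Taylor polynomials of the $X_i$ there, so the linear
relations that hold for smooth fields remain valid. For a local diffeomorphism
$\phi$, write $(\phi^*Z)(x):=D\phi(x)^{-1}Z(\phi(x))$.

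\begin{lemma}[Variation of the switching times]\label{lem:variation}
Under Assumption~\ref{as:plant}, uniformly for $x\in\Oo_d$, $t\in\Omega$, and
$0<w\le w_0$,
\begin{equation}\label{eq:pullback}
 \Gamma_l^*(wX_{i_l})=\pi_wZ_l(t)+O(w^{r+1}).
\end{equation}
Consequently, if $c$ satisfies~\eqref{eq:coeff}, then
\begin{equation}\label{eq:transfer}
 \Bigl|D_x\Gamma\,\pi_wV-\sum_{l=1}^kc_l(t)\,\partial_{t_l}\Gamma\Bigr|
 \le K|c(t)|\,w^{r+1}.
\end{equation}
\end{lemma}

\begin{proof}
For a $C^1$ field $Z$, the variational equation gives
$\frac{d}{d\sigma}(\varphi^i_{w\sigma})^*Z=(\varphi^i_{w\sigma})^*[wX_i,Z]$.
Let $V'$ be a bracket of generators of length $\ell\le r$. Brackets of the $X_i$
of length at most $r$ are $C^1$, so this formula can be applied $r+1-\ell$
times, starting from $Z=\pi_wV'$. The last derivative is $w^{r+1}$ times the
pullback of a bracket of length $r+1$, which is continuous and bounded by $K$.
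Taylor's formula gives, along the paths considered,
\[
 (\varphi^i_{w\sigma})^*\pi_wV'
 =\sum_{a=0}^{r-\ell}\frac{\sigma^a}{a!}\,\pi_w(\ad_{V_i}^aV')+O(w^{r+1})
 =\pi_w\bigl(e^{\sigma\ad_{V_i}}V'\bigr)+O(w^{r+1}).
\]
By linearity, the outer equality holds uniformly for $V'$ in any fixed bounded
subset of $\nil$. Apply it successively to the factors of
$\Gamma_l^*=(\varphi^{i_1}_{wt_1})^*\cdots(\varphi^{i_l}_{wt_l})^*$, from right
to left. Each further pullback multiplies the earlier remainders by at most $K$.
This proves~\eqref{eq:pullback}. By the chain rule,
$\partial_{t_l}\Gamma=D_x\Gamma\,\Gamma_l^*(wX_{i_l})$. Multiplying by $c_l$ and
summing gives~\eqref{eq:transfer}.
\end{proof}

The proof is local. Hence~\eqref{eq:pullback} also holds for the model fields
$\hat X_i$ at $z=0$ as $w\downarrow0$, with a constant that depends on the
model.

\section{Control-relevant properties of approximate representations}
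\label{sec:properties}

\subsection{State-based realization of the encoder}

The only quantity from the model that enters the bounds is
\[
 \beta:=\max_{1\le j\le m}|A^rb_j|_T,
\]
the size in $L^2(0,T)$ of the $r$th derivative of its impulse response. It is
used only to compare the corrected input vectors with the original ones.

\begin{theorem}[State-based realization of an approximate encoder]
\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:error} hold with $0<\eps\le1$, and
let $0<S<T$ and $d>0$. There are a lifting $\Psi\in C^r(\Oo_d;\R^N)$, a matrix
$\tilde B=[\,\tilde b_1\ \cdots\ \tilde b_m\,]$, and a constant $K$ depending
only on~\eqref{eq:data} such that the following hold on $\Oo_d$.
\begin{enumerate}
\item[(i)] The function $\delta(x):=|\Psi(x)-\Psi_0(x)|_S$ satisfies
$\norm{\delta}_q\le K\eps$, and every window $\eta$ reaching $x$ satisfies
\[
 |\Phi(\eta)-\Psi(x)|_S\le\Err(\eta,x,0)+\delta(x).
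\]
\item[(ii)] The residuals satisfy
\begin{equation}\label{eq:main}
 \norm{J_\Psi f-A\Psi}_{S,q}
 +\sum_{j=1}^m\norm{J_\Psi g_j-\tilde b_j}_{S,q}
 +\norm{h-C\Psi}_q\le K\eps^{r/(r+1)},
\end{equation}
and $|\tilde b_j-b_j|_S\le K\beta\eps^{r/(r+1)}$ for every $j$.
\item[(iii)] For every input bracket $X$ of length $\ell\le r$, there is a
constant vector $\tilde b_X$ with
\[
 \norm{J_\Psi X-\tilde b_X}_{S,q}\le K\eps^{(r+1-\ell)/(r+1)},\qquad
 |\tilde b_X-b_X|_S\le K\beta\eps^{(r+1-\ell)/(r+1)}.
\]
\end{enumerate}
In particular, the residual bounds hold for the original vectors $b_j$ and $b_X$
with $K(1+\beta)$ in place of $K$.
\end{theorem}

\begin{proof}
Set $w:=w_0\eps^{1/(r+1)}$. Fix a smooth probability density $\mu$ with compact
support in $\Omega$, depending only on $m$ and $r$.

\emph{Step 1: Comparison along a switching path.}
For $x\in\Oo_d$ and $t\in\Omega$, write $x_l=\Gamma_l(x,t)$ and define
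\[
 \gamma_l(t):=\sum_{a=1}^l\int_{w\theta_{a-1}}^{w\theta_a}
 e^{-A\sigma}b_{i_a}\,d\sigma,\qquad
 G_l:=e^{-w\theta_lA}\Psi_0(x_l)-\gamma_l(t).
\]
The model counterpart of $\Gamma_l$ is
$\hat\Gamma_l(z)=e^{w\theta_lA}(z+\gamma_l)$, so $G_l$ is $\Psi_0(x_l)$ carried
back to the start of the path by the model. With $s=w|t_l|$, the formula for
$\hat\varphi^i_s$ gives
\[
 G_l-G_{l-1}=
 \begin{cases}
 e^{-w\theta_lA}\bigl[\Psi_0(x_l)-\hat\varphi^{i_l}_s(\Psi_0(x_{l-1}))\bigr],
 &t_l\ge0,\\[2pt]
 -e^{-w\theta_{l-1}A}\bigl[\Psi_0(x_{l-1})-\hat\varphi^{i_l}_s(\Psi_0(x_l))\bigr],
 &t_l<0.
 \end{cases}
\]
In the first case $x_l=\varphi^{i_l}_s(x_{l-1})$, and in the second
$x_{l-1}=\varphi^{i_l}_s(x_l)$. All the times $-w\theta_l$ lie in $[0,Lw]$,
so~\eqref{eq:shift} applies. Moreover, \eqref{eq:w0} gives $s\le\tau$ and
$S'+Lw\le T-s$. Lemma~\ref{lem:ls}(c) therefore yields
\[
 |G_l-G_{l-1}|_{S'}\le2\bar e(x_{l-1})+2\bar e(x_l).
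\]
For fixed $t$, the map $x\mapsto x_l$ is injective from $\Oo_d$ to $\Oo$, and
its Jacobian determinant is at least $1/K$. A change of variables gives
$\norm{\bar e\circ\Gamma_l(\cdot,t)}_q\le K\eps$. Let
$F(x,t):=e^{-w\theta_kA}\Psi_0(\Gamma(x,t))$ and $\Delta:=G_k-G_0$. Summing over
$l$, we obtain
\begin{equation}\label{eq:Delta}
 F(x,t)=\Psi_0(x)+\gamma_k(t)+\Delta(x,t),\qquad
 \sup_{t\in\Omega}\norm{\Delta(\cdot,t)}_{S',q}\le K\eps.
\end{equation}

\emph{Step 2: Averaging.}
Define the $C^r$ map $\Psi^+(x):=\int F(x,t)\mu(t)\,dt$. Let $V\in\nil$ be
either $V_0$, or the element obtained from an input bracket of length at most
$r$ by the substitution $f\mapsto V_0$, $g_j\mapsto V_j-V_0$. There are finitely
many such elements, so their coefficients $c$ from Lemma~\ref{lem:word} and the
first derivatives of $c$ are bounded by $K$ on the support of $\mu$. We have
\[
 \partial_{t_l}F=-wAF+e^{-w\theta_kA}J_{\Psi_0}(\Gamma)\,\partial_{t_l}\Gamma,
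 \qquad
 D_xF=e^{-w\theta_kA}J_{\Psi_0}(\Gamma)\,D_x\Gamma.
\]
By~\eqref{eq:coeff}, \eqref{eq:transfer}, \eqref{eq:shift}, and
Lemma~\ref{lem:ls}(a), it follows that on the support of $\mu$,
\[
 \Bigl|D_xF\,\pi_wV-w\lambda(V)AF-\sum_lc_l\,\partial_{t_l}F\Bigr|_{S'}
 \le Kw^{r+1}\le K\eps.
\]
Using~\eqref{eq:Delta} and integrating by parts in $t$,
\[
 \int\mu\sum_lc_l\,\partial_{t_l}F\,dt
 =I_V-\int\operatorname{div}(\mu c)\,\Delta\,dt,\qquad
 I_V:=\int\mu\sum_lc_l\,\partial_{t_l}\gamma_k\,dt.
\]
The vector $I_V$ does not depend on $x$. Minkowski's integral inequality
and~\eqref{eq:Delta} now give
\begin{equation}\label{eq:plus}
 \norm{J_{\Psi^+}\pi_wV-w\lambda(V)A\Psi^+-I_V}_{S',q}\le K\eps.
\end{equation}

\emph{Step 3: Symmetrization.}
Replacing $(g,B)$ by $(-g,-B)$ preserves both assumptions and leaves $\Psi_0$,
$\mu$, and $c$ unchanged. It reverses the signs of $\gamma_k$ and $I_V$. Let
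$\Psi^-$ be the average obtained after this replacement, and set
$\Psi_1:=(\Psi^++\Psi^-)/2$. The terms $\pm\gamma_k$ in~\eqref{eq:Delta} cancel,
so
\begin{equation}\label{eq:close1}
 \norm{\Psi_1-\Psi_0}_{S',q}\le K\eps.
\end{equation}
For $V=V_0$, we have $\lambda(V)=1$ and $\pi_wV=wf$ for both signs. Averaging
the two versions of~\eqref{eq:plus} cancels $I_V$ and gives
\begin{equation}\label{eq:drift1}
 \norm{J_{\Psi_1}f-A\Psi_1}_{S',q}\le K\eps/w.
\end{equation}
Now let $V$ come from an input bracket $X$ of length $\ell$ with $\nu$ input
entries. Then $\lambda(V)=0$, and $\pi_wV=(\pm1)^\nu w^\ell X$ for the two
signs. Set $b'_X:=w^{-\ell}I_V$ if $\nu$ is odd and $b'_X:=0$ if $\nu$ is even.
Multiplying the second version of~\eqref{eq:plus} by $(-1)^\nu$ and averaging,
\begin{equation}\label{eq:bracket1}
 \norm{J_{\Psi_1}X-b'_X}_{S',q}\le K\eps/w^\ell.
\end{equation}

\emph{Step 4: Identification of the constant vectors.}
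We claim that
\begin{equation}\label{eq:const1}
 |b'_X-b_X|_{S'}\le K\beta w^{r+1-\ell}.
\end{equation}
For even $\nu$, both vectors vanish. For odd $\nu$, differentiating the
definition of $\gamma_k$ gives
$\partial_{t_l}\gamma_k=we^{-w\theta_lA}b_{i_l}-wA(\gamma_k-\gamma_l)$. Since
$\sum_lc_l=0$,
\[
 \sum_lc_l\,\partial_{t_l}\gamma_k=wH(w),\qquad
 H(w):=\sum_lc_l\bigl(e^{-w\theta_lA}b_{i_l}+A\gamma_l\bigr).
\]
Fix $t$ in the support of $\mu$ and regard $H$ as a function of $w\in[0,w_0]$.
The identity
\[
 A\gamma_l=\sum_{a=1}^l\bigl(e^{-w\theta_{a-1}A}-e^{-w\theta_aA}\bigr)b_{i_a}
\]
shows that $H(w)$ is a combination of the vectors $e^{-w\theta_aA}b_j$, with
coefficients independent of $w$ and bounded by $K$. By~\eqref{eq:shift},
$|H^{(r)}|_{S'}\le K\beta$ on $[0,w_0]$.

The formula for $\hat\Gamma_l$ in Step~1 shows that
$(\hat\Gamma_l^*\hat X_{i_l})(0)=e^{-w\theta_lA}b_{i_l}+A\gamma_l$. Applying
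\eqref{eq:pullback} to the model fields and using~\eqref{eq:coeff}, we find that
$wH(w)-w^\ell b_X$ vanishes to order $r+1$ at $w=0$. The Taylor polynomial of
$H$ of degree $r-1$ is therefore $w^{\ell-1}b_X$. Taylor's formula and the bound
on $H^{(r)}$ give $|H(w)-w^{\ell-1}b_X|_{S'}\le K\beta w^r$, with a constant
that no longer depends on the model. Integration against $\mu$
proves~\eqref{eq:const1}.

\emph{Step 5: The output residual.}
The seminorm $|z|_{S'}$ does not control $|Cz|$ uniformly over models, so we
also filter in time. Fix a polynomial $\kappa$ with $\int_0^1\kappa\,d\sigma=1$
and $\int_0^1\sigma^a\kappa\,d\sigma=0$ for $1\le a<r$. Set
\[
 v:=w_0\eps^{1/r}\le w,\qquad
 Q:=\int_0^1\kappa(\sigma)e^{v\sigma A}\,d\sigma,\qquad
 \Psi:=Q\Psi_1,\qquad \tilde b_X:=Qb'_X,
\]
and let $\tilde b_j:=\tilde b_{g_j}$. The matrix $Q$ commutes with $A$, and
$|Qz|_S\le K|z|_{S'}$ by~\eqref{eq:shift} and~\eqref{eq:w0}.
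Hence~\eqref{eq:drift1} and~\eqref{eq:bracket1} give the claimed bounds on
$J_\Psi f-A\Psi$ and $J_\Psi X-\tilde b_X$.

Since $b_X$ is zero or $\pm A^{\ell-1}b_j$, the derivative of order $r+1-\ell$
of $s\mapsto Ce^{As}b_X$ has norm at most $\beta$ in $L^2(0,T)$. Taylor's
formula with integral remainder and the vanishing moments of $\kappa$ give
$|(Q-I)b_X|_S\le K\beta v^{r+1-\ell}$. Together with~\eqref{eq:const1}, this
proves the bounds on $\tilde b_X-b_X$, including the case $X=g_j$.

Finally, let $R(x,s):=Ce^{As}\Psi_1(x)-Y(x,s)$ and
$\varrho(x):=\norm{R(x,\cdot)}_{L^2(0,S')}$. By~\eqref{eq:close1} and
Lemma~\ref{lem:ls}(b), $\norm{\varrho}_q\le K\eps$.
Assumption~\ref{as:plant} gives $|\partial_s^rY|\le K$, so for $0\le s\le S$,
\[
 Ce^{As}\Psi(x)-Y(x,s)=\int_0^1\kappa(\sigma)R(x,s+v\sigma)\,d\sigma+O(v^r).
\]
Taking the $L^2(0,S)$ norm and using Lemma~\ref{lem:ls}(b) gives
$\delta(x)\le K\varrho(x)+K\eps+\bar e(x)$. Thus $\norm{\delta}_q\le K\eps$, and
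the rest of (i) follows from Lemma~\ref{lem:ls}(b) and the triangle inequality.
Setting $s=0$ and applying the Cauchy--Schwarz inequality gives
\[
 |C\Psi(x)-h(x)|\le Kv^{-1/2}\varrho(x)+Kv^r.
\]
Hence $\norm{h-C\Psi}_q\le K\eps^{1-1/(2r)}\le K\eps^{r/(r+1)}$, because
$2r\ge r+1$. This completes the proof of (ii).
\end{proof}

The lifting $\Psi$ is built from the system, the pair $(C,A)$, and $\eps$. The
encoder is used only to establish Lemma~\ref{lem:ls}, which is why it needs no
regularity.

\begin{remark}[The exact case]
Under the hypotheses of \citep[Proposition~1]{bk}, both assumptions hold near
each state, with $r=1$, a small $T$, and $\bar e=0$. Observability makes
$|\cdot|_S$ a norm. Apply Theorem~\ref{thm:main} with $q=\infty$ and let
$\eps\downarrow0$. Then $\Psi\to\Psi_0$ uniformly and $\tilde B\to B$.
Integrating the residuals along trajectories with constant inputs and passing to
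the limit shows that $\Psi_0$ satisfies~\eqref{eq:exact}.
Lemma~\ref{lem:ls}(b) gives $\Phi(\eta)=\Psi_0(x)$, and~\eqref{eq:ls} shows that
$\Psi_0$ is as smooth as $f$ and $h$. This recovers that proposition.
\end{remark}

\begin{remark}[Need for the two corrections]\label{rem:necessary}
The lifting $\Psi$ cannot be replaced by $\Psi_0$. For $\dot x=u$,
$y=w^r\sin(x/w)$, $\Phi=0$, and $(A,B,C)=(0,0,1)$, the prediction error is at
most $\eps=\sqrt T\,w^r$. Here $\Psi_0=h$, and $J_{\Psi_0}g=w^{r-1}\cos(x/w)$
differs from every constant by an amount of order at least $\eps^{1-1/r}$ as
$w\to0$. For $r=1$, this does not tend to zero.

A bound independent of the model also requires the correction of $B$. Take
$f=g=h=0$, $\Phi=0$, and a model with $Ce^{As}B=\cos(s/w)$. Its error on pulses
is at most $2\sqrt T\,w$. For every lifting, however, $J_\Psi g-B=-B$, and
$|B|_S^2\to S/2$ as $w\to0$.
\end{remark}

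\subsection{Prediction under arbitrary inputs}

Assumption~\ref{as:error} concerns single pulses in one channel at a time. The
residual bounds extend the accuracy of the model to inputs with any number of
switches.

\begin{corollary}[From pulses to arbitrary inputs]\label{cor:inputs}
Let the hypotheses of Theorem~\ref{thm:main} hold with $q=\infty$. Let $\eta$
reach $x_0$, and let $u:[0,S]\to\R^m$ be a piecewise continuous input, not
necessarily with values in $\U$, whose trajectory from $x_0$ stays in $\Oo_d$.
Then the output $\tilde y$ of the model $(A,\tilde B,C)$ from $\Phi(\eta)$
satisfies
\[
 \norm{y-\tilde y}_{L^2(0,S)}
 \le\Err(\eta,x_0,0)+K\bigl(1+\norm{u}_{L^1(0,S)}\bigr)\eps^{r/(r+1)}.
\]
The same holds for $(A,B,C)$ with $K(1+\beta)$ in place of $K$.
\end{corollary}

\begin{proof}
By~\eqref{eq:main}, $z(t)=\Psi(x(t))$ solves $\dot z=Az+\tilde Bu+e$ with
$|e(t)|_S\le K(1+|u(t)|)\eps^{r/(r+1)}$. Variation of constants gives
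\[
 y(t)-\tilde y(t)=(h-C\Psi)(x(t))+Ce^{At}\bigl(\Psi(x_0)-\Phi(\eta)\bigr)
 +\int_0^tCe^{A(t-\sigma)}e(\sigma)\,d\sigma.
\]
Parts (ii) and (i) of Theorem~\ref{thm:main} bound the first two terms. By
Minkowski's inequality, the $L^2(0,S)$ norm of the third is at most
$\int_0^S|e(\sigma)|_S\,d\sigma$. The argument for $B$ is the same.
\end{proof}

\subsection{Controllability of the approximate realization}

An arbitrarily small perturbation can make a linear model controllable, so the
rank bound of \citep{bk} has to be replaced by a bound on singular values. Let
\[
 \tilde W_{\mathrm c,S/2}
 :=\int_0^{S/2}e^{As}\tilde B\tilde B^\top e^{A^\top s}\,ds.
\]
The finite-horizon Hankel singular values $\sigma_1\ge\dots\ge\sigma_N$ of
$(A,\tilde B,C)$ are the square roots of the eigenvalues of
$W_{\mathrm o,S/2}\tilde W_{\mathrm c,S/2}$.

\begin{corollary}[Controllability limitation of an approximate lift]
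\label{cor:hankel}
Let the hypotheses of Theorem~\ref{thm:main} hold with $q=\infty$ and $N>n$.
Suppose that the zero-input trajectory from some $x_0$ stays in $\Oo_{2d}$ on
$[0,S]$. Then
\[
 \sigma_{n+1}\le K\eps^{r/(r+1)}.
\]
The same holds for $(A,B,C)$ with $K(1+\beta)$ in place of $K$.
\end{corollary}

\begin{proof}
The $\sigma_i$ are the singular values of the operator
\[
 (\mathcal Hu)(s):=\int_0^{S/2}Ce^{A(s+S/2-t)}\tilde Bu(t)\,dt
\]
from $L^2(0,S/2;\R^m)$ to $L^2(0,S/2;\R^p)$. We may assume $\sigma_{n+1}>0$. The
span $\mathcal V$ of the first $n+1$ right singular vectors then consists of
continuous functions, and $\norm{\mathcal Hu}_{L^2}\ge\sigma_{n+1}\norm{u}_{L^2}$
on $\mathcal V$. Extend these inputs by zero to $[0,S]$. By Gr\"onwall's
inequality, there is $\rho>0$, depending only on~\eqref{eq:data}, such that
inputs with $\norm{u}_{L^2}\le\rho$ keep the trajectory $x_u$ from $x_0$ within
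distance $d$ of the zero-input trajectory, and hence in $\Oo_d$.

The Borsuk--Ulam theorem states that a continuous map from a sphere in an
$(n+1)$-dimensional Euclidean space to $\R^n$ takes the same value at some pair
of antipodal points. Hence there is $u\in\mathcal V$ with $\norm{u}_{L^2}=\rho$
and $x_u(S/2)=x_{-u}(S/2)$. The true outputs for $u$ and $-u$ coincide on
$[S/2,S]$, whereas their predictions from $\eta_{x_0}$ differ there by
$2\mathcal Hu$. Corollary~\ref{cor:inputs} gives
$2\rho\sigma_{n+1}\le K\eps^{r/(r+1)}$. The argument for $B$ is the same.
\end{proof}

Under these hypotheses, at most $n$ directions of the corrected model can be
both strongly controllable and strongly observable, however large $N$ is.

\section{Examples}
\label{sec:examples}

The first example shows that the exponents of Theorem~\ref{thm:main} are
optimal. The second shows that its hypotheses are weaker than those of
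\citep[Proposition~1]{bk} even when the error is zero.

\subsection{Systems that attain the exponents}

For $0<w\le1/\pi$ and a fixed function $\chi$, consider on $\R^2$ the system
\begin{equation}\label{eq:sharp}
 \dot x_1=1,\qquad\dot x_2=\bigl(1+w^r\chi(x_1/w)\bigr)u,\qquad y=x_2,
\end{equation}
with $\U=[-1,1]$. We use the encoder $\Phi(\eta(t))=y(t)$ and the integrator
model $(A,B,C)=(0,1,1)$. Take $\mathcal D=\R^2$, $\Oo=(-3,3)^2$, and $d=1$, so
that $\Oo_d=(-2,2)^2$. In this subsection, the positive constants $K$ and $c$
depend only on $r,T,S$, and $\chi$.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
Suppose that either
\begin{enumerate}
\item[(a)] $\chi=\sin$ and $1\le q\le\infty$; or
\item[(b)] $\chi$ is smooth, nonzero, and compactly supported in $(-1,1)$, and
$q=\infty$.
\end{enumerate}
Then~\eqref{eq:sharp} satisfies Assumption~\ref{as:plant} with $M$ independent
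of $w$, and $\Err\le Kw^{r+1}$ for all windows and all pulses. In case (b), this
error bound holds for all inputs with values in $\U$.

On the other hand, let $(C',A')$ be any pair of any dimension $N'$, let
$\Psi\in C^1(\Oo_d;\R^{N'})$, and let $b\in\R^{N'}$. With the seminorm defined
by $(C',A')$, set $D:=\norm{J_\Psi f-A'\Psi}_{S,q}+\norm{h-C'\Psi}_q$. Then
\begin{equation}\label{eq:lower}
 D+\norm{J_\Psi g-b}_{S,q}\ge cw^r.
\end{equation}
If $D\le c$, then also
$\norm{J_\Psi\ad_f^{\ell-1}g-b}_{S,q}\ge cw^{r+1-\ell}$ for $2\le\ell\le r$.
\end{theorem}

\begin{proof}
Write $a(x_1):=1+w^r\chi(x_1/w)$. This function and its derivatives up to order
$r$ are bounded independently of $w$, and every state is reached by a window.
From the state $x$, the prediction error at time $t$ is
\[
 y(t)-\hat y(t)=w^r\int_0^t\chi\bigl((x_1+\sigma)/w\bigr)u(\sigma)\,d\sigma.
\]
In case (a), its modulus is at most $2w^{r+1}$ for a pulse. In case (b), it is
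at most $\norm{\chi}_{L^1}w^{r+1}$ whenever $|u|\le1$.

For the lower bounds, let $s_0:=\min\{S,1\}$ and
$\Lambda z:=s_0^{-1}\int_0^{s_0}C'e^{A's}z\,ds$, so that
$|\Lambda z|\le K|z|_S$. Set $\psi:=\Lambda\Psi$, $e_A:=J_\Psi f-A'\Psi$, and
$e_y:=h-C'\Psi$. For $x\in(-1,1)^2$ and $0\le s\le s_0$, variation of constants
along the zero-input trajectory gives
\[
 x_2-C'e^{A's}\Psi(x)=e_y(x_1+s,x_2)
 +\int_0^sC'e^{A'(s-\sigma)}e_A(x_1+\sigma,x_2)\,d\sigma.
\]
Average over $s$, exchange the order of integration, and apply the
Cauchy--Schwarz inequality to obtain
\[
 |x_2-\psi(x)|\le K\int_0^{s_0}
 \bigl(|e_y(x_1+\sigma,x_2)|+|e_A(x_1+\sigma,x_2)|_S\bigr)\,d\sigma.
\]
Hence $\norm{\psi-x_2}_{L^q((-1,1)^2)}\le KD$. Fix a smooth function $\zeta$
with compact support in $(-1,1)$ and integral one, and let
$P(x_1):=\int\zeta(x_2)\,\partial_{x_2}\psi(x)\,dx_2$. Integration by parts
gives $P-1=-\int\zeta'(x_2)(\psi-x_2)\,dx_2$, so
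$\norm{P-1}_{L^q(-1,1)}\le KD$.

For $1\le\ell\le r$, we have $\ad_f^{\ell-1}g=a^{(\ell-1)}(x_1)\mathbf e_2$, and
therefore
\[
 a^{(\ell-1)}P-\Lambda b
 =\int\zeta(x_2)\,\Lambda\bigl(J_\Psi\ad_f^{\ell-1}g-b\bigr)\,dx_2.
\]
It follows that
\begin{equation}\label{eq:osc}
 \norm{a^{(\ell-1)}-\Lambda b}_{L^q(-1,1)}
 \le K\norm{J_\Psi\ad_f^{\ell-1}g-b}_{S,q}+KD\sup|a^{(\ell-1)}|.
\end{equation}
The left side is at least $cw^{r+1-\ell}$, whatever the constant $\Lambda b$ is.
In case (a), this holds because whole periods of $\sin(x_1/w)$ cover at least
half of $(-1,1)$. In case (b), it holds because $\chi^{(\ell-1)}$ takes both the
value zero and a nonzero value on $(-1,1)$. For $\ell=1$, the bound
$\sup|a|\le K$ turns~\eqref{eq:osc} into~\eqref{eq:lower}. For $\ell\ge2$, we
have $\sup|a^{(\ell-1)}|\le Kw^{r+1-\ell}$, so the last term of~\eqref{eq:osc}
can be absorbed when $D$ is below a fixed constant.
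\end{proof}

With $\eps$ of order $w^{r+1}$, these lower bounds match parts (ii) and (iii) of
Theorem~\ref{thm:main} as $w\to0$, for every $r$ and $q$. Case (b) shows that,
for $q=\infty$, testing the model on all admissible inputs would not improve the
exponents.

Case (a) also shows that the exponent in Corollary~\ref{cor:inputs} is optimal.
The states $(0,0)$ and $(\pi w,0)$ have the same encoding. Under the input
$u(t)=\sin(t/w)$, their outputs differ by
$2w^r\int_0^t\sin^2(\sigma/w)\,d\sigma$. For small $w$, one of the two
predictions therefore has error at least $cw^r$ in $L^2(0,S)$, whatever input
matrix is used. Both trajectories stay in $\Oo_d$ if $S\le1/2$.

\subsection{An exactly liftable system without an exact encoder}

The exact benchmark of \citep[Section~5.1]{bk} is
\begin{equation}\label{eq:benchmark}
 \dot x_1=a_1x_1,\qquad\dot x_2=a_2(x_2-x_1^2)+u,\qquad y=x_1+x_2,
\end{equation}
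with $a_1=-0.05$ and $a_2=-1$. It is shown there that
$z=(x_1,x_2,x_1^2)^\top$ obeys an observable additive model with eigenvalues
$a_1,a_2,2a_1$.

\begin{proposition}[Exactness on all windows and on one window per state]
\label{prop:benchmark}
Consider~\eqref{eq:benchmark} on $\R^2$ with piecewise continuous inputs and any
finite set of delays. No encoder and additive model satisfy $\Err(\eta,x,0)=0$
for all windows produced by trajectories in a neighbourhood of the origin.
However, if the window contains at least three output samples, then there are a
linear encoder and a three-dimensional model for which
Assumptions~\ref{as:plant} and~\ref{as:error} hold with $\bar e=0$ on every
nonempty bounded open set $\Oo$.
\end{proposition}

\begin{proof}
Let $s_1<\dots<s_J=0$ be the instants at which the window samples $y$ or $u$.
Start from $x(s_1)=(\alpha,-\alpha)$ with $\alpha\ne0$. On each interval
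$(s_{i-1},s_i)$, apply a multiple of a fixed nonnegative bump supported inside
it. The value $y(s_i)$ is an affine function of this multiple, with a nonzero
slope independent of $\alpha$. We can therefore choose the multiples
successively so that $y(s_i)=0$ for every $i$. The input and the trajectory tend
to zero uniformly with $\alpha$. The resulting window is zero, as is the window
of the equilibrium, so both have the same encoding. But it reaches a state
$(\xi,-\xi)$ with small $\xi\ne0$, whose free response has initial derivative
$(a_1-a_2)\xi-a_2\xi^2\ne0$. One prediction cannot be exact for both states.

For the second claim, let $\eta_x$ be the window that reaches $x$ under zero
input. Its output is a combination of $e^{a_1t}$, $e^{a_2t}$, and $e^{2a_1t}$. A
nonzero combination of three distinct real exponentials has at most two real
zeros. By observability, the linear map from $z(0)$ to three output samples is
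therefore invertible, and its inverse is the required encoder.
Assumption~\ref{as:plant} holds when $\mathcal D$ is a sufficiently large ball.
\end{proof}

The obstruction uses inputs that vary between sampling instants, as the
hypotheses of \citep[Proposition~1]{bk} allow. It does not apply to experiments
in which the input is held constant between samples.

\section{Conclusions}
\label{sec:conclusions}

For control-affine systems with bounded derivatives up to order $r$, accurate
prediction of pulse responses forces the tested encodings to be close to a
state-based lifting. On an interior subregion and a shorter horizon, a
prediction error $\eps$ gives a distance of order $\eps$ and, after correction
of the input matrix, a total residual of order $\eps^{r/(r+1)}$. In the
output-energy seminorm, the constants are independent of the encoder, the model,
and the lifted dimension. The exponents for the total residual and for the Lie
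brackets are optimal over this class of systems.

Several questions remain. Optimality is proved for the sum of the three
residuals, and the proof already gives the output residual the exponent
$1-1/(2r)$, which is larger when $r\ge2$. We do not claim that the exponent in
Corollary~\ref{cor:hankel} is optimal, and we have not tracked the growth of the
constants with $r$ and $m$. Finally, Assumption~\ref{as:error} concerns all
states of a region and all short pulses. Verifying it from finitely many noisy
trajectories requires a separate statistical analysis.

\begin{thebibliography}{99}
\footnotesize

\bibitem{bk}
M.~Bartzioka, M.~Khosravi, Learning control-relevant Koopman representations
from input-output trajectories, arXiv:2611.26559 (2026).

\bibitem{beintema}
G.~I. Beintema, M.~Schoukens, R.~T\'oth, Deep subspace encoders for nonlinear
system identification, Automatica 156 (2023) 111210.

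\bibitem{bbp}
M.~Bramanti, L.~Brandolini, M.~Pedroni, On the lifting and approximation theorem
for nonsmooth vector fields, arXiv:1002.1331 (2010).

\bibitem{claude}
D.~Claude, M.~Fliess, A.~Isidori, Immersion, directe et par bouclage, d'un
syst\`eme non lin\'eaire dans un lin\'eaire, C.~R. Acad. Sci. Paris S\'er.~I
296 (1983) 237--240.

\bibitem{deka}
S.~A. Deka, Differential geometric conditions for Koopman linearizability of
control-affine systems, arXiv:2606.13577 (2026).

\bibitem{dhm}
R.~A. DeVore, R.~Howard, C.~Micchelli, Optimal nonlinear approximation,
Manuscripta Math. 63 (1989) 469--478.

\bibitem{heeg}
J.~Heeg, K.~Worthmann, Limitations of LTI Koopman modeling for nonlinear control
systems, arXiv:2604.25290 (2026).

\bibitem{hormander}
L.~H\"ormander, Hypoelliptic second order differential equations, Acta Math. 119
(1967) 147--171.

\bibitem{iacob}
L.~C. Iacob, R.~T\'oth, M.~Schoukens, Koopman form of nonlinear systems with
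inputs, Automatica 162 (2024) 111525.

\bibitem{korda}
M.~Korda, I.~Mezi\'c, Linear predictors for nonlinear dynamical systems: Koopman
operator meets model predictive control, Automatica 93 (2018) 149--160.

\bibitem{nueske}
F.~N\"uske, S.~Peitz, F.~Philipp, M.~Schaller, K.~Worthmann, Finite-data error
bounds for Koopman-based prediction and control, J. Nonlinear Sci. 33 (2023) 14.

\bibitem{rs}
L.~P. Rothschild, E.~M. Stein, Hypoelliptic differential operators and nilpotent
groups, Acta Math. 137 (1976) 247--320.

\bibitem{shang}
X.~Shang, M.~Haseli, J.~Cort\'es, Y.~Zheng, On the existence of Koopman linear
embeddings for controlled nonlinear systems, arXiv:2602.14537 (2026).

\bibitem{strasser}
R.~Str\"asser, J.~Berberich, M.~Schaller, K.~Worthmann, F.~Allg\"ower, Koopman
meets input-output data: Data-driven output-feedback control of nonlinear
systems with closed-loop guarantees, arXiv:2606.07758 (2026).

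\bibitem{sussmann}
H.~J. Sussmann, Orbits of families of vector fields and integrability of
distributions, Trans. Amer. Math. Soc. 180 (1973) 171--188.

\end{thebibliography}
\end{document}
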